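# The number of constraints in convex optimization without convex representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many constraint functions are needed to describe a convex body in $\mathbb R^n$ if they are smooth and satisfy the non-degeneracy condition used in the barrier method, but need not be concave. An explicit formula reduces any $C^k$ representation ($1\le k\le\infty$) of a compact set with at most $s$ simultaneously active constraints to $s$ functions of class $C^k$, without changing the active gradients. For a polytope, the least number is exactly the largest number of facets through a vertex. For differentiable concave functions under the Slater condition, the least number is instead a chromatic number. In every dimension $n\ge4$, simple polytopes need only $n$ non-degenerate smooth constraints, but can need arbitrarily many such concave ones, even with extra variables.

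*2020 Mathematics Subject Classification.* 90C25, 90C51, 52A20, 52B05.

*Key words and phrases.* Convex representation, barrier function, non-degeneracy condition, polytope, chromatic number, extended formulation.

## 1. Introduction and preliminaries

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in C,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $C$ is a *convex body*, that is, a compact convex set with nonempty interior. A *representation* of $C$ of *size* $m$ is a list of continuous functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ with

$$C=\{x: g_i(x)\ge0,\ i=1,\dots,m\}.$$

It is a *convex representation* if every $g_i$ is concave. It satisfies the *Slater condition* if all the $g_i$ are positive at some point. We write $I(x)=\{i:g_i(x)=0\}$ for the active set at $x\in C$. Where all the $g_i$ are positive, the barrier function with parameter $\mu>0$ is

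$$\varphi_\mu(x)=f(x)-\mu\sum_{i=1}^m\ln g_i(x).\tag{1.2}$$

Lasserre [14] found that the Karush–Kuhn–Tucker (KKT) conditions characterize the solutions of (1.1) without concavity, provided the data are differentiable and no active gradient vanishes. In [15] he proved convergence of the barrier method for $C^1$ data under the same condition. Dutta and Lalitha [7] gave a nonsmooth version of the first result, and Dutta [6] allowed a nonsmooth objective in the second. Promsinchai and Petrot [18] studied minimizers of (1.2) for locally Lipschitz, directionally differentiable constraints that need not be regular. They also drew attention to the variety of representations that one convex set can have.

These papers take the representation as given. Helton and Nie [12] change it, replacing nonconcave defining polynomials by concave ones under curvature hypotheses. We ask what can be gained in the opposite direction. *If concavity is given up, but smoothness and non-degeneracy are kept, how few constraints suffice?*

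The closest earlier work concerns polynomial inequalities, without a non-degeneracy requirement. Following Grötschel and Henk [11] and Averkov and Henk [3], Averkov and Bröcker obtained the next theorem.

**Theorem 1.1** ([2]). *A bounded set defined by finitely many non-strict polynomial inequalities, at most $s$ of which are active at any of its points, can be defined by $s+1$ polynomial inequalities. If only finitely many of its points have $s$ active inequalities, then $s$ polynomials suffice. Every $n$-dimensional polytope in $\mathbb R^n$ can be defined by $n$ polynomial inequalities.*

These constructions start from the product of the given constraints, whose gradient is zero wherever two of them are active. They therefore do not provide the hypothesis of [14, 15]. A saving is nevertheless possible under that hypothesis.

**Example 1.2.** Let $b(t)=e^{-1/t}$ for $t>0$ and $b(t)=0$ for $t\le0$. Put

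$$g_1(x,y)=(1-x-y)(y+b(x)),\qquad g_2(x,y)=g_1(-x,y).$$

These two $C^\infty$ functions represent the triangle $0\le y\le1-|x|$. Indeed, by symmetry we may take $x\ge0$, so that $g_2=(1+x-y)y$. If $y<0$, then $g_2<0$. If $y\ge0$, then $g_1\ge0$ is equivalent to $x+y\le1$, which implies $g_2\ge0$. The two factors of $g_i$ have nonzero gradients and no common zero in the triangle, so no active gradient vanishes.

Each function describes one sloping side and half of the base. We shall see that three functions are necessary if they are to be differentiable and concave and satisfy the Slater condition.

We now fix the terminology. The directional derivative of $g$ is denoted by $g'(x,d)$. For locally Lipschitz $g$, the Clarke derivative and subdifferential [5] are $g^\circ(x,d)$ and $\partial^\circ g(x)$. The function $g$ is *regular* at $x$ if $g'(x,\cdot)$ exists and equals the sublinear function $g^\circ(x,\cdot)$.

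**Condition NDC.** A representation by differentiable functions is *non-degenerate* if $\nabla g_i(x)\ne0$ for all $x\in C$ and $i\in I(x)$. A representation by locally Lipschitz functions satisfies *NDC* if $0\notin\partial^\circ g_i(x)$ for all such $x$ and $i$.

The two notions agree for $C^1$ functions. Each forces every $g_i$ to be positive on $\operatorname{int}C$, because an interior zero would be a local minimizer. Conversely, differentiable concave functions that satisfy the Slater condition are $C^1$ and non-degenerate. We study two numbers:

- $\sigma(C)$, the least size of a non-degenerate $C^1$ representation;
- $\kappa(C)$, the least size of a differentiable convex representation satisfying the Slater condition.

The value is $\infty$ if no such representation exists. Clearly $\sigma(C)\le\kappa(C)$.

**Remark 1.3.** Without non-degeneracy, the single $C^1$ concave function $-\operatorname{dist}(\cdot,C)^2$ represents $C$. One function also suffices in the nonregular class of [18]: if $0\in\operatorname{int}C$, take one minus the gauge of $C$. As in [18], regularity below refers to the function $g_i$ in the constraint $g_i\ge0$, and not to $-g_i$.

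The answers involve two geometric quantities. For $x\in C$, let

$$N(x)=\{v:\langle v,y-x\rangle\ge0\text{ for all }y\in C\}$$

be the inner normal cone. It is closed, convex and pointed, so it is generated by its extreme rays. Let $\Delta(C)$ be the supremum over $x$ of the number of these rays. Let $E(C)$ be the set of unit vectors that span an extreme ray of some $N(x)$.

For a unit vector $u$, put

$$\ell_u(x)=\langle u,x\rangle-\min_{y\in C}\langle u,y\rangle,\qquad F(u)=\{x\in C:\ell_u(x)=0\}.$$

Call a set $A$ of unit vectors *independent* if the faces $F(u)$, $u\in A$, are pairwise disjoint. Let $\chi(C)$ be the least number of closed independent sets that cover $E(C)$, or $\infty$ if there is no finite cover.

For a polytope $P$, the set $E(P)$ consists of the inner facet normals. Thus $\Delta(P)$ is the largest number of facets through a vertex, and it equals $n$ when $P$ is simple. Also, $\chi(P)$ is the least number of colours needed to colour the facets so that any two that meet have different colours.

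We prove that $\sigma=\Delta$ for polytopes and for bodies with a $C^1$ representation whose active gradients are linearly independent. We also prove that $\kappa=\chi$ for every convex body. We then show that the gap between the two numbers persists when extra variables are allowed. The following result of Kirchheim and Kristensen will be needed.

**Lemma 1.4** ([13]). *If $\psi:\mathbb R^n\to\mathbb R$ is differentiable and $\psi(x)\to-\infty$ as $\|x\|\to\infty$, then the least concave majorant of $\psi$ is of class $C^1$.*

## 2. Main result

We start with a lower bound. Its differentiable case is the KKT theorem of [14] for linear objectives.

**Lemma 2.1.** *Let $g_1,\dots,g_m$ represent a convex body $C$, and let $x\in\partial C$. Suppose that each $g_i$ with $i\in I(x)$ is either differentiable at $x$ with $\nabla g_i(x)\ne0$, or locally Lipschitz and regular at $x$ with $0\notin\partial^\circ g_i(x)$. Then $N(x)$ is generated by vectors $v_i$, $i\in I(x)$. In the differentiable case one can take $v_i=\nabla g_i(x)$.*

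*Proof.* Let $T=\{t(y-x):t\ge0,\ y\in C\}$. For $i\in I(x)$, the function $p_i=g_i'(x,\cdot)$ is sublinear, is nonnegative on $T$, and takes a negative value. Separating the convex cones $T$ and $\{p_i<0\}$ gives a nonzero $v_i\in N(x)$ with $\langle v_i,\cdot\rangle\le0$ on $\{p_i<0\}$. This inequality extends to the closure $\{p_i\le0\}$. In the differentiable case, $v_i=\nabla g_i(x)$ has these properties.

If $\langle v_i,d\rangle>0$ for all $i\in I(x)$, then $p_i(d)>0$ for all these $i$. Hence $x+td\in C$ for small $t>0$, and $d\in T$. The strict inequalities hold for $d_0=x_0-x$ with $x_0\in\operatorname{int}C$. By adding small positive multiples of $d_0$, we conclude that

$$\operatorname{cl}T=\{d:\langle v_i,d\rangle\ge0\text{ for all }i\in I(x)\}.$$

Farkas' lemma gives the assertion. $\square$

The next theorem is the main construction, and it does not use convexity. Each constraint receives an interval, whose length is $1$ when the constraint is active and $0$ when it is far from active. The intervals are laid end to end, and the new constraints are read off at $s$ equally spaced points. This selection rule is borrowed from systematic sampling [16]. Here the spacing is slightly less than $1$, which lets one new function take over a constraint before another releases it.

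**Theorem 2.2.** *Let $C=\{x:g_j(x)\ge0,\ j=1,\dots,m\}$ be compact, with continuous $g_j$. Suppose that $|I(x)|\le s$ on $C$, where $1\le s\le m$. Then $C$ has a representation $h_1,\dots,h_s$ with the following properties.*

*(a) Each $h_i(x)$ is a $C^\infty$ function of $(x,g_1(x),\dots,g_m(x))$. Thus, if the $g_j$ are $C^k$ with $1\le k\le\infty$, or differentiable, or locally Lipschitz and directionally differentiable, then so are the $h_i$.*

*(b) If the $g_j$ are differentiable, then for every $x\in C$,*

$$\{\nabla h_i(x):h_i(x)=0\}=\{\nabla g_j(x):g_j(x)=0\}.$$

*If the $g_j$ are locally Lipschitz, the same holds with Clarke subdifferentials in place of gradients.*

*In particular, non-degeneracy, NDC and the KKT points of every objective are preserved.*

*Proof.* If $m=s$, take $h_i=g_i$. Otherwise, the $(s+1)$-st smallest of the numbers $g_j(x)$ is continuous in $x$ and positive on $C$. So there is $\varepsilon>0$ such that the open set

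$$U=\{x: g_j(x)\le\varepsilon\text{ for at most }s\text{ indices }j\}$$

contains $C$. Choose a $C^\infty$ function $\omega:\mathbb R^n\to[0,1]$ that equals $1$ near $C$ and vanishes outside $U$. Choose also a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Put $\delta=1/(2s+2)$ and $q_i=is/(s+1)$ for $i=1,\dots,s$. For $y\in\mathbb R^m$, define $r_0(y)=0$ and

$$r_j(y)=\sum_{l=1}^j\bigl(1-\beta(y_l/\varepsilon)\bigr),\qquad
\theta_{ij}(y)=\beta\Bigl(\frac{q_i-r_{j-1}(y)}{\delta}\Bigr)\,\beta\Bigl(\frac{r_j(y)-q_i}{\delta}\Bigr).$$

With $g=(g_1,\dots,g_m)$, set

$$H_i(y)=1+\sum_{j=1}^m\theta_{ij}(y)(y_j-1),\qquad h_i(x)=\omega(x)H_i(g(x))+\omega(x)-1.\tag{2.1}$$

Property (a) is immediate. We record three facts.

First, $\theta_{ij}(y)>0$ requires $r_{j-1}(y)<q_i<r_j(y)$. For fixed $i$ and $y$, this holds for at most one $j$. Therefore

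$$H_i(y)=\theta_{ij}(y)\,y_j+1-\theta_{ij}(y)\quad\text{for some }j.\tag{2.2}$$

Second, suppose that $\theta_{ij}(y)=1$. Then each function $\theta_{il}$ takes its maximum value $1$ or its minimum value $0$ at $y$, so its gradient vanishes there. With $e_j$ denoting the $j$-th coordinate vector, we get

$$\theta_{ij}(y)=1\ \Longrightarrow\ H_i(y)=y_j\ \text{ and }\ \nabla H_i(y)=e_j.\tag{2.3}$$

Third,

$$x\in U,\ g_j(x)\le0\ \Longrightarrow\ \theta_{ij}(g(x))=1\ \text{ for some }i.\tag{2.4}$$

Indeed, at $y=g(x)$ we have $r_j-r_{j-1}=1$ and $r_m\le s$. The closed interval $[r_{j-1}+\delta,\ r_j-\delta]$ therefore lies in $(0,s)$ and has length $s/(s+1)$. It contains an integer multiple of $s/(s+1)$, which must be one of the $q_i$. For this $i$, both factors of $\theta_{ij}$ equal $1$.

We now check that the $h_i$ represent $C$. On $C$ they are nonnegative by (2.2). Outside $U$ they equal $-1$. If $x\in U\setminus C$, then $g_j(x)<0$ for some $j$. By (2.4) and (2.3), some $H_i(g(x))$ is negative, and then so is $h_i(x)$.

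For (b), let $x\in C$. By (2.2), $h_i(x)=0$ holds exactly when $\theta_{ij}(g(x))=1$ for some $j\in I(x)$. By (2.4), every $j\in I(x)$ occurs in such a pair $(i,j)$. For such a pair we have $h_i-g_j=R\circ g$ near $x$, where $R(y)=H_i(y)-y_j$, and (2.3) gives $\nabla R(g(x))=0$.

If $g$ is differentiable, it follows that $\nabla h_i(x)=\nabla g_j(x)$. If $g$ is locally Lipschitz, the Lipschitz constant of $R\circ g$ on a ball about $x$ tends to zero with the radius. Hence $h_i^\circ(x,\cdot)=g_j^\circ(x,\cdot)$, and the Clarke subdifferentials agree. $\square$

Call a $C^1$ representation *irredundant* if it is non-degenerate and, at each point of $C$, no active gradient is a nonnegative combination of the others. The facet inequalities of a polytope are irredundant. So is any $C^1$ representation whose active gradients are linearly independent at every point. For these bodies, the two preceding results give the exact count.

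**Theorem 2.3.** *Let the convex body $C\subset\mathbb R^n$ have an irredundant $C^k$ representation of any size, where $1\le k\le\infty$. Then*

$$\sigma(C)=\Delta(C),$$

*and this size is attained by $C^k$ functions. No smaller size is possible with non-degenerate differentiable functions, or with regular locally Lipschitz functions satisfying NDC. If the active gradients of the given representation are linearly independent at every point, then $\sigma(C)\le n$.*

*Proof.* A generating set of a pointed cone contains a vector on each extreme ray. Lemma 2.1 therefore gives the lower bound $\Delta(C)$ in all the stated classes.

In the given representation, the active gradients at a boundary point $x$ generate $N(x)$. Choose one of them on each extreme ray. The chosen gradients already generate $N(x)$, so irredundancy leaves no others. Thus $\max_{x\in C}|I(x)|=\Delta(C)$, and Theorem 2.2 gives a non-degenerate $C^k$ representation of this size. Under linear independence, $|I(x)|\le n$. $\square$

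We turn to convex representations. The next proof places a differentiable function just below a minimum of affine functions and takes its concave envelope. This device is due to Azagra and Mudarra [4], who used it to extend convex functions.

**Lemma 2.4.** *Let $C$ be a convex body, and let $A$ be a nonempty closed independent set. There is a concave $C^1$ function $g$ on $\mathbb R^n$ that is positive on $\operatorname{int}C$ and satisfies $g\le\ell_u$ for all $u\in A$.*

*Proof.* The function $L=\min_{u\in A}\ell_u$ is concave and is nonnegative on $C$. The set $Z=\{x\in C:L(x)=0\}$ is a nonempty compact subset of $\partial C$. At a point of $Z$, independence shows that exactly one $u\in A$ attains the minimum. By Danskin's theorem, $L$ is differentiable there.

The continuous function

$$e(x)=\min\{\operatorname{dist}(x,Z)^2,\ |L(x)|+\operatorname{dist}(x,C)^2\}$$

is positive off $Z$. A partition of unity gives a $C^\infty$ function $\psi$ on $\mathbb R^n\setminus Z$ with

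$$L-e<\psi<L-e/2.$$

Put $\psi=0$ on $Z$. Since $|\psi-L|\le\operatorname{dist}(\cdot,Z)^2$, the function $\psi$ is differentiable on all of $\mathbb R^n$. It tends to $-\infty$ at infinity, because $e$ grows quadratically and $L$ at most linearly. On $C\setminus Z$ we have $e\le L$, and so $\psi>0$.

Let $g$ be the least concave majorant of $\psi$. Then $\psi\le g\le L$, and $g$ is $C^1$ by Lemma 1.4. $\square$

**Theorem 2.5.** *Every convex body satisfies $\kappa(C)=\chi(C)$. If $\partial C$ contains no segment, then also $\kappa(C)=\sigma(C)$.*

*Proof.* Let nonempty closed independent sets $A_1,\dots,A_m$ cover $E(C)$. Lemma 2.4 gives concave $C^1$ functions $g_1,\dots,g_m$ that are positive on $\operatorname{int}C$, and hence nonnegative on $C$.

Let $y\notin C$, and let $x$ be its nearest point in $C$. Then $x-y\in N(x)$ and $\langle x-y,y-x\rangle<0$. Since $N(x)$ is generated by its extreme rays, some $u\in E(C)\cap N(x)$ satisfies $\ell_u(y)=\langle u,y-x\rangle<0$. If $u\in A_i$, then $g_i(y)<0$. Thus the $g_i$ represent $C$, and $\kappa(C)\le\chi(C)$.

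Conversely, take any non-degenerate $C^1$ representation, and put

$$A_i=\{\nabla g_i(x)/\|\nabla g_i(x)\|:x\in C,\ g_i(x)=0\}.$$

These sets are compact, and they cover $E(C)$ by Lemma 2.1. Let $u\in A_i$ arise from the point $x$, and let $z\in F(u)$. We claim that $\nabla g_i(z)=\nabla g_i(x)$ in each of two cases.

*Case (I): $g_i$ is concave.* Its tangent affine function at $x$ is $a=\|\nabla g_i(x)\|\,\ell_u$, so $0\le g_i(z)\le a(z)=0$. The nonnegative function $a-g_i$ thus has a minimum at $z$, which proves the claim.

*Case (II): $\partial C$ contains no segment.* Then $F(u)=\{x\}$, so $z=x$.

In either case, a point $z$ lies in $F(u)$ for at most one $u\in A_i$. Hence $A_i$ is independent. Case (I) gives $\chi(C)\le\kappa(C)$. Case (II) gives $\chi(C)\le\sigma(C)\le\kappa(C)$. $\square$

For polytopes, the number $\chi$ governs more than concavity. The smoothing in the next proof is the standard regularized minimum; see Ghomi [9] for related smoothings of polytopes.

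**Theorem 2.6.** *Let $P\subset\mathbb R^n$ be an $n$-dimensional polytope with a non-degenerate differentiable representation of size $m$. Each of the following conditions implies $m\ge\chi(P)$:*

*(a) the barrier $\varphi_\mu$ is convex on $\operatorname{int}P$ for some convex $f:\mathbb R^n\to\mathbb R$ and some $\mu>0$;*

*(b) the active gradients are linearly independent at every point of $P$;*

*(c) all the $g_i$ are real analytic.*

*The size $\chi(P)$ is attained by concave $C^\infty$ functions, which satisfy (a), and also (b) if $P$ is simple. There is a non-degenerate polynomial representation of size $\chi(P)+1$.*

*Proof.* We first show that on each facet $F$ some $g_i$ vanishes identically. Let $u$ be the inner unit normal of $F$. For $x$ in the relative interior $\operatorname{ri}F$, the set $I(x)$ is nonempty, and all active gradients are positive multiples of $u$. Consequently,

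$$\lim_{t\downarrow0}\frac{\varphi_\mu(x+tu)}{\mu\ln(1/t)}=|I(x)|.\tag{2.5}$$

Under (a), the function $x\mapsto|I(x)|$ is convex on $\operatorname{ri}F$ by (2.5). It is then continuous and integer-valued, so it is constant. Under (b), it is identically $1$. Since $I(y)\subset I(x)$ for $y$ near $x$, in both cases the set $I(x)$ is locally constant, and hence constant, on $\operatorname{ri}F$. Any of its members gives a function that vanishes on $F$.

Under (c), one of the finitely many closed sets $F\cap\{g_i=0\}$ that cover $F$ has nonempty interior in $F$. The corresponding $g_i$ vanishes on $F$ by analyticity.

Now colour each facet by an index $i$ for which $g_i$ vanishes on it. Suppose that two facets of colour $i$ share a point $x$. Then $\nabla g_i(x)$ is orthogonal to two nonparallel hyperplanes, so it is zero. This contradicts non-degeneracy, and therefore $m\ge\chi(P)$.

For the constructions, fix a colouring with $\chi(P)$ colours, and write $\ell_F\ge0$ for the inequality of a facet $F$. Let $\mathcal A$ be a colour class. Its facets are disjoint, so there is $\eta>0$ such that $\ell_F+\ell_G>4\eta$ on $P$ for distinct $F,G\in\mathcal A$.

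Let $\Psi$ be the convolution of $y\mapsto\min_Fy_F$ on $\mathbb R^{\mathcal A}$ with an even $C^\infty$ probability density supported in $[-\eta,\eta]^{\mathcal A}$. It is concave and $C^\infty$, and

$$\min_Fy_F-\eta\le\Psi(y)\le\min_Fy_F.$$

Moreover, $\Psi(y)=y_F$ whenever $y_G\ge y_F+2\eta$ for all $G\ne F$.

Put $g_{\mathcal A}=\Psi((\ell_F)_{F\in\mathcal A})$, and let $x\in P$. If $\ell_F(x)>\eta$ for all $F\in\mathcal A$, then $g_{\mathcal A}(x)>0$. Otherwise $g_{\mathcal A}$ coincides near $x$ with a single $\ell_F$. Also $g_{\mathcal A}\le\ell_F$ everywhere, for each $F\in\mathcal A$. Hence the functions $g_{\mathcal A}$ represent $P$, and their active gradients at $x$ are the normals of the facets through $x$. This proves the assertion about concave functions.

Finally, let $p_{\mathcal A}=\prod_{F\in\mathcal A}\ell_F$. On some neighbourhood $V$ of $P$, no two factors of $p_{\mathcal A}$ are simultaneously nonpositive. These polynomials therefore describe $P$ within $V$, and their active gradients are nonzero. Let $P$ have $N$ facets, and let $R$ bound all the $\ell_F$ on $P$. The polynomial

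$$p_0=N+1-\sum_F(2\ell_F/R-1)^{2k}$$

is positive on $P$, and $\{p_0\ge0\}\subset V$ for large $k$. Adding $p_0$ completes the representation. $\square$

It remains to see whether extra variables can close the gap. A *smooth convex lift* of size $M$ of a polytope $P$, not necessarily full-dimensional, is an expression

$$P=\pi(D),\qquad D=\{w\in\mathbb R^p:G_j(w)\ge0,\ j=1,\dots,M\},\tag{2.6}$$

where $\pi$ is affine and the $G_j$ are differentiable concave functions on $\mathbb R^p$ satisfying the Slater condition. The dimension $p$ is arbitrary, and $D$ may be unbounded.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. The next lemma uses the idea behind Mangasarian's observation [17] that a differentiable convex objective has constant gradient on the solution set of a convex program.

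**Lemma 2.7.** *Let (2.6) be a smooth convex lift. Let $\ell_1,\dots,\ell_N$ be affine functions, nonnegative on $P$, such that $\ell_k$ and $\ell_l$ have a common zero in $P$ for all $k,l$. Then there is a polyhedron $Q\supset D$, given by $M$ linear inequalities, such that every $\ell_k$ is nonnegative on $\pi(Q)$.*

*Proof.* The minimum of $\ell_k\circ\pi$ on $D$ is zero. By the Slater condition [19, Theorem 28.2], there are $\lambda_{kj}\ge0$ with

$$\ell_k(\pi(w))\ge\sum_j\lambda_{kj}G_j(w)\quad\text{for all }w\in\mathbb R^p.\tag{2.7}$$

The sets $W_k=\{w\in D:\ell_k(\pi(w))=0\}$ are nonempty and convex, and any two of them meet.

Let $a_{j,w}$ be the tangent affine function of $G_j$ at $w$, so that $a_{j,w}\ge G_j$. At $w\in W_k$, inequality (2.7) forces $\lambda_{kj}G_j(w)=0$ for all $j$. The two sides of (2.7) then have the same value and gradient at $w$. Hence

$$\ell_k\circ\pi=\sum_j\lambda_{kj}a_{j,w}\quad\text{for every }w\in W_k.\tag{2.8}$$

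Suppose that $\lambda_{kj}>0$. Then $G_j$ vanishes on the convex set $W_k$, so $a_{j,w}(w')=0=G_j(w')$ for all $w,w'\in W_k$. An affine majorant that touches a differentiable function is its tangent at that point. Therefore $a_{j,w}=a_{j,w'}$.

Since the sets $W_k$ meet pairwise, this affine function is also the same for all $k$ with $\lambda_{kj}>0$. Call it $a_j$, and put $a_j=0$ if there is no such $k$. The polyhedron $Q=\{a_1\ge0,\dots,a_M\ge0\}$ contains $D$. By (2.8), each $\ell_k\circ\pi$ is a nonnegative combination of the $a_j$, and so is nonnegative on $Q$. $\square$

**Theorem 2.8.** *(a) If any two facets of a full-dimensional polytope $P$ meet, then the least size of a smooth convex lift of $P$ is $\operatorname{xc}(P)$.*

*(b) For all $n\ge4$ and $N>n$, there is a simple polytope $P\subset\mathbb R^n$ with $N$ facets that has a non-degenerate $C^\infty$ representation of size $n$, while $\kappa(P)=N$. Every smooth convex lift of $P$ has size at least $\log_2N$.*

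*(c) For even $k$, every smooth convex lift of the perfect matching polytope of the complete graph $K_k$ has size $2^{\Omega(k)}$.*

*Proof.* (a) Applying Lemma 2.7 to the facet inequalities gives $\pi(Q)=P$, so $M\ge\operatorname{xc}(P)$. Conversely, take a linear system attaining $\operatorname{xc}(P)$. Parametrize the affine hull of its solution set, and discard the inequalities that vanish identically there. The result is a smooth convex lift.

(b) For $n\ge4$, the cyclic $n$-polytope with $N$ vertices is simplicial, and any two of its vertices span an edge [21]. Its polar $P$ is therefore simple, and any two of its $N$ facets meet. Thus $\Delta(P)=n$ and $\chi(P)=N$, and Theorems 2.3 and 2.5 apply.

For lifts we use (a) and the face count of Goemans [10]. A polyhedron given by $M$ inequalities has at most $2^M$ nonempty faces. If $P$ is its affine image, then distinct facets of $P$ have distinct faces as preimages. Hence $2^M\ge N$.

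(c) For a vertex set $U$ of odd size, let $\ell_U(x)$ be the sum of $x_e$ over the edges leaving $U$, minus $1$. By Edmonds' theorem [8], the polytope is defined by the degree equations, the inequalities $x_e\ge0$, and the inequalities $\ell_U\ge0$.

Two odd sets $U,V$ split the vertices into four parts: $U\cap V$, the complement of $U\cup V$, $U\setminus V$ and $V\setminus U$. Either exactly the first two parts are odd, or exactly the last two are. Join the two odd parts by one edge, and match the remaining vertices within their parts. This perfect matching is a common zero of $\ell_U$ and $\ell_V$.

Apply Lemma 2.7 to the functions $\ell_U$, and then add the degree equations and the nonnegativity constraints. This bounds the extension complexity by $M+\binom k2$. By Rothvoss' theorem [20], the extension complexity is $2^{\Omega(k)}$. $\square$

**Remark 2.9.** (a) Theorem 2.2 reaches the size $s$ of Theorem 1.1 without its finiteness hypothesis, and it preserves non-degeneracy. Its functions are not polynomials, and they cannot be in general. By Theorem 2.6, the polytopes of Theorem 2.8(b) need $N$ non-degenerate polynomials, although $n$ degenerate ones suffice.

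(b) The convergence theorems of [6, 15] apply to the representations given by Theorem 2.3. For the polytopes of Theorem 2.8(b), every non-degenerate differentiable representation with fewer than $N$ functions has a nonconvex barrier, for every $f$ and $\mu$.

(c) Among simple polytopes, dimension four is the first with an unbounded gap. Polygons have $\sigma=2$ and $\kappa\le3$. In a simple $3$-polytope, facets that meet share an edge, so $\sigma=3$ and $\kappa\le4$ by the four colour theorem [1].

(d) Theorem 2.8(c) extends the bound of [20] from linear constraints to arbitrary differentiable concave constraints under the Slater condition. It does not cover general second-order cone or semidefinite constraints, which are not of this form.

## 3. Conclusion

Non-degeneracy can require far fewer constraints than concavity. For polytopes, and for bodies with a $C^1$ representation whose active gradients are linearly independent, the least number of non-degenerate smooth constraints is determined by a single normal cone. The least number of differentiable concave constraints under the Slater condition is determined by a global colouring problem. The two numbers agree for strictly convex bodies, while their ratio is unbounded for simple polytopes in $\mathbb R^4$.

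These results count constraints and do not assert a faster algorithm, since formula (2.1) still evaluates the original functions. One count is left open. Is the perfect matching polytope of $K_k$ an affine image of a convex body $D$ with $\sigma(D)$ bounded by a polynomial in $k$? Theorem 2.8(c) rules this out with $\kappa$ in place of $\sigma$.
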